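# Approximating Conditional Probabilities in Markov Chain and MDP Families of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A colored Markov decision process (MDP) describes exponentially many Markov chains, and finding the one with the best conditional probability is NP-hard. We give a fully polynomial-time approximation scheme for families of bounded treewidth. For any fixed ω-regular goal and evidence, it finds a member whose conditional odds are within a factor $1+\varepsilon$ of the optimum in time $(L/\varepsilon)^{O(k)}$. Here $L$ is the bit size and $k$ is the treewidth of the graph that records transitions and colors. The members may be cyclic, may differ in topology, and may themselves be MDPs with cooperative or adversarial nondeterminism. The evidence may be exponentially unlikely. The method rounds differences between state values instead of the values themselves.

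We also prove four lower bounds for conditional reachability in acyclic families. At constant treewidth, abstraction refinement by splitting colors needs exponentially many steps, and exact optimization is NP-hard. Under the exponential time hypothesis, our exponent is optimal up to a constant factor. Unless P = NP, no minor-closed graph class of unbounded treewidth admits an approximation scheme.

## 1 Introduction

A probabilistic model often comes with open design choices. For a network with forty routers that have two settings each, one may ask: "Which configuration makes it most likely that a packet arrived intact, given that it was acknowledged?" Every configuration is a Markov chain (MC), on which the question is easy. The difficulty is that there are $2^{40}$ of them. The same kind of question arises when filling the holes of a probabilistic program, or when looking for an observation trace on which a runtime monitor misses an alarm [5].

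Such *families* are represented by colored MDPs, in which states of equal color must take equal actions [2, 3]. Češka et al. [1] recently gave a fast method for conditional reachability in a single MDP and used it to search families. They ask how to treat specifications that need history-dependent policies, and they propose adding assumptions on the evidence. This paper gives an algorithm that supports both. It has a worst-case guarantee for all families that can be cut into parts with small interfaces.

### Towards a polynomial bound

*The refinement method.* The method of [1] drops the color constraints, solves the resulting MDP, and splits the family if the answer is inconclusive. This often works well. However, every variant tested in [1] times out on a ladder network with only 251 states. We show that on some very thin families, no choice of splits avoids exponential time.

*A certificate perspective.* A conditional threshold is a sign condition on an expected payoff [1, Theorem 1]. In a terminating chain, a lower bound on that payoff is certified by a function $v$ that satisfies, at each non-terminal state,
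$$\sum_{s'} \mathbf P(s,s')\,\bigl(v(s')-v(s)\bigr)\ \ge\ 0 .$$
These constraints are local, so one would like to guess a member and a certificate together along a tree decomposition. The obstacle is precision. Long loops and rare evidence can amplify an error in $v$ exponentially, so a sufficiently fine uniform grid has exponentially many points.

*Rounding differences.* On each interface we guess only the order of the values and the gaps between consecutive values, each up to a small relative error. Polynomially many guesses suffice. The guesses on neighboring interfaces do not fit together exactly. On a tree, however, they can be made to fit by slightly stretching the real line. The result is an exact certificate for a chain whose transition probabilities have changed by small relative amounts. Such a change has a small relative effect on every absorption probability, however rare the event and however long the chain runs.

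### Related work

Conditional reachability in one MDP is solvable in polynomial time [4], with the practical improvements of [1]. For families, the methods of [1–3] come without a polynomial guarantee. Monitor verification is strongly coNP-hard [5]. Reachability synthesis for parametric MCs is complete for the existential theory of the reals, and is polynomial for a fixed number of parameters [7, 8].

The closest algorithmic result is the approximation scheme of Mauá, de Campos and Zaffalon [9] for credal networks with bounded treewidth and bounded variable domains. It rounds nonnegative probability tables multiplicatively, and its models are acyclic. Combining that idea with state elimination would store a matrix for each interface, giving an exponent quadratic in the width. With adversarial nondeterminism, a part would be described by a set of matrices. We store one vector in both cases.

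Bienstock and Muñoz [11] discretize polynomial constraints of bounded treewidth with an additive feasibility error, which meets the precision obstacle above. Treewidth has also been used for MDPs and stochastic games without color constraints [12, 13]. The algorithm of [13] guesses values on separators and runs in quasi-polynomial time at bounded treewidth. Fixed point certificates are studied in [14], and approximate summaries of open MDPs in [15].

The stability of absorption probabilities under relative perturbations is classical [16, 17]. Our treatment of ω-regular conditions adapts the small exit probabilities of [19]. To our knowledge, rounding and gluing value differences is new.

### Contributions

For each fixed ω-regular conditional specification, we compile a family of bounded width into a polynomial-size constraint system on a tree. The system accepts every member above a threshold and only members that nearly reach it (Theorem 1). This gives the approximation scheme (Theorem 2). It also handles several requirements at once, simple parametric MCs of bounded treewidth with graph-preserving parameter intervals, and bounded-horizon monitors for MDPs with boundedly many states per observation. Theorems 3–5 give the lower bounds. The results are theoretical, and we report no experiments.

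## 2 Preliminaries

An MDP $\mathcal M=(S,\mathit{Act},\mathbf P,s^I)$ is finite and has rational transition probabilities. Its states carry labels from a fixed alphabet. Policies may depend on the history. A policy is *positional* if it is memoryless and deterministic. We call an MDP acyclic if its only cycles are the self-loops of sinks.

**Definition 1 (Family).** A *family* $\mathcal F=(\mathcal M,C,c)$ consists of an MDP and a partial coloring $c\colon S\rightharpoonup C$, where states of equal color have the same enabled actions. Uncolored states are *free*. A *member* $\theta$ selects an action for each color. The MDP $\mathcal M_\theta$ allows only the selected action in each colored state.

If $c$ is total, then $\mathcal F$ is a colored MDP as in [1], and every $\mathcal M_\theta$ is an MC.

A *specification* is a pair $(\varphi,\psi)$ of ω-regular languages, called the goal and the evidence. Conditional reachability is the pair $(\lozenge G,\lozenge E)$. The specification is fixed, and constants in $O(\cdot)$ may depend on it.

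Each path has an *outcome* in $Z=\{+,-,\circ\}$. The outcome is $+$ if the path satisfies $\varphi\wedge\psi$, it is $-$ if the path satisfies $\neg\varphi\wedge\psi$, and it is $\circ$ otherwise. For a policy $\sigma$ of $\mathcal M_\theta$, let $p^\sigma_z$ be the probability of outcome $z$. If $p^\sigma_++p^\sigma_->0$, the *odds* of $\sigma$ are $p^\sigma_+/p^\sigma_-\in[0,\infty]$.

A member is *admissible* if some policy has defined odds. In that case, $O^{\max}(\theta)$ and $O^{\min}(\theta)$ are the supremum and infimum of the defined odds. We write $\mathrm{opt}$ for either max or min.

Odds $O$ correspond to the conditional probability $P=O/(1+O)$, with $P=1$ for $O=\infty$. For $b\ge1$,
$$O'\ge O/b\quad\text{implies}\quad P'\ge P/b\ \text{ and }\ 1-P'\le b\,(1-P).\tag{1}$$
Approximating the odds therefore gives a relative guarantee for both the probability and its complement. Throughout, $L$ is the bit size of the input and $1/\varepsilon$ is a positive integer.

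The *graph* of a family is undirected. Its vertices are the states, the colors, and the choices $(s,\alpha)$ of the free states. A colored state is adjacent to its color and to its successors under all actions. A choice $(s,\alpha)$ is adjacent to $s$ and to the successors of $s$ under $\alpha$. The treewidth of the family is the treewidth of this graph.

Our algorithm works with a more permissive notion, which allows large unstructured parts. Let $U\subseteq S$ and $s\in U$. The *region* of $s$ consists of $s$ and all states reachable from $s$ without entering $U$ again. The *scope* of $s$ consists of $s$, the colors in its region, and the states of $U$ that are successors of states in its region.

**Definition 2 (Decomposition).** A *decomposition* consists of a set $U\ni s^I$ of *interface states* and a rooted tree with bags $B_t\subseteq U\cup C$, such that:

1. the bags containing any given element of $U\cup C$ form a nonempty subtree;
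2. the scope of each $s\in U$ is contained in a designated bag, the *home* of $s$.

Its *width* is the largest bag size.

**Example 1.** An MDP without colors has width one, with $U=\{s^I\}$. A layered family with $d$ states and one color per layer has width at most $2d+1$. A while-program over $d$ data valuations, with at most one private hole per statement, has width $O(d)$: the tree is its syntax tree.

**Definition 3 (Tree system).** A *tree system* over a decomposition has a finite set of labels for each node and a compatibility relation for each edge. A label at $t$ includes an action for every color in $B_t$. Compatible labels agree on shared colors. A choice of labels that is compatible along all edges thus determines a member, which the system *accepts*.

Dynamic programming finds an accepted member, if there is one, in time polynomial in the size of the system. Given a cost for each pair of a color and an action, it also finds a cheapest one, by charging each color at its topmost bag. Systems with the same tree and the same colors in each bag can be intersected by pairing labels that agree on the colors.

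For $b\ge1$, write $x\approx_b y$ if $x=\kappa y$ for some $\kappa\in[1/b,b]$. Put
$$\langle y\rangle_b=\max\{by,\ y/b\}.$$
Then $\langle y\rangle_b\approx_b y$, and $x\approx_b y$ implies $x\le\langle y\rangle_b$. We use the following known stability property.

**Lemma 1.** *Consider an MC with $m$ non-terminal states, each of which can reach a terminal state. Multiply every transition probability by a factor in $[1/b,b]$ and renormalize the rows. Then every absorption probability changes by a factor in $[b^{-2m},b^{2m}]$.*

*Proof.* A *forest* selects one successor for each non-terminal state without forming a cycle. Its weight is the product of the $m$ selected probabilities. By [16, Ch. 6, Lemma 3.3], the probability of absorption in $z$ from $s$ is the total weight of the forests leading from $s$ to $z$, divided by the total weight of all forests. Row normalization cancels in this quotient. Before normalization, each weight changes by a factor in $[b^{-m},b^m]$. ∎

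## 3 Deciding Conditional Thresholds at Bounded Width

This section solves the following problem.

> **Problem 1 (Approximate Threshold Synthesis).** Given a family with a decomposition, $\mathrm{opt}$, a rational $\rho\ge0$ and a precision $\varepsilon$, build a tree system that accepts every admissible $\theta$ with $O^{\mathrm{opt}}(\theta)\ge\rho$, and only admissible $\theta$ with $O^{\mathrm{opt}}(\theta)\ge\rho/(1+\varepsilon)$.

**Theorem 1.** *For a fixed specification and a decomposition of width $k$, Problem 1 can be solved in time $(L/\varepsilon)^{O(k)}$.*

We first restate the threshold as a payoff and then make all policies terminate. Finally, we guess and glue certificates.

### Step 1: Payoff Characterization

There is a deterministic automaton with state set $Q$, positive integer priorities on its states, and a map $o$ from priorities to $Z$ with the following property. The outcome of a word is $o(i)$, where $i$ is the least priority seen infinitely often. To obtain it, take the product of deterministic Muller automata for $\varphi$ and $\psi$ and add a latest appearance record [20]. Rank records first by the size of their hit set, larger sets first, and then by the outcome that this set determines. For conditional reachability, four states suffice.

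Replace $\mathcal F$ by its product with this automaton. The state $(s,q)$ inherits the color of $s$, so the members and their odds are unchanged. Replacing each interface state $s$ by $\{s\}\times Q$ gives a decomposition of width $O(k)$. Let $n$ be the number of product states, $p_{\min}$ the least positive transition probability, and $\pi=p_{\min}^{\,n}$.

For a payoff vector $r=(r_+,r_-,r_\circ)$, define
$$W^{\mathrm{opt}}_\theta(r)=\operatorname*{opt}_\sigma\ \sum_{z\in Z}p^\sigma_z\,r_z .$$
We omit the superscript when it is clear.

**Lemma 2.** *The value $W_\theta(r)$ is attained by a positional policy. For admissible $\theta$, we have $O^{\mathrm{opt}}(\theta)\in\{0,\infty\}\cup[\pi,1/\pi]$.*

*Proof.* Gimbert [18] shows that a bounded measurable payoff has a positional maximizing policy in every finite MDP if it is prefix-independent and submixing. The latter means that the payoff of a shuffle of two infinite sequences is at most the larger of their payoffs. The least recurring priority of a shuffle equals that of one of the two sequences. Hence the theorem applies to $r$ and to $-r$.

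Let $\theta$ be admissible. Maximizing the payoff $(1,1,0)$ shows that some positional policy has defined odds. Let $\rho^*$ be the optimal odds among such policies. If $\rho^*<\infty$, the first claim for the payoff $(1,-\rho^*,0)$ shows that no policy improves on $\rho^*$. If $\rho^*=\infty$ and $\mathrm{opt}=\min$, then $p_-=0$ for all positional policies, and hence for all policies. Thus $O^{\mathrm{opt}}(\theta)=\rho^*$ in all cases. Under a positional policy, $p_+$ and $p_-$ are probabilities of reaching sets of bottom strongly connected components (BSCCs). Each is therefore zero or at least $\pi$. ∎

The next statement is the core of the algorithm. We apply $\langle\cdot\rangle_b$ to vectors entrywise.

**Proposition 1.** *Let $\triangleright\in\{\ge,>\}$, let $r$ be rational, and let $b=1+\varepsilon$. In time $(L/\varepsilon)^{O(k)}$, one can build a tree system that accepts every $\theta$ with $W_\theta(r)\triangleright0$, and only $\theta$ with $W_\theta(\langle r\rangle_b)\triangleright0$.*

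*Proof of Theorem 1 from Proposition 1.* Use $b=1+\varepsilon/7$, so that $b^3\le1+\varepsilon$. A member is admissible iff $W^{\max}_\theta(1,1,0)>0$. Relaxing this payoff only scales it, so we obtain a system that accepts exactly the admissible members. This settles $\rho=0$. For $\rho>0$, we intersect it with one of the following systems.

For $\mathrm{opt}=\min$, use $r=(1,-\rho,0)$ and $\ge$. If $O^{\min}(\theta)\ge\rho$, then $W^{\min}_\theta(r)\ge0$. If $\theta$ is accepted, every policy satisfies $bp_+\ge\rho p_-/b$, so $O^{\min}(\theta)\ge\rho/b^2$.

For $\mathrm{opt}=\max$, use $r=(1,-\rho/b,0)$ and $>$. If $O^{\max}(\theta)\ge\rho$, then $W^{\max}_\theta(r)>0$. If $\theta$ is accepted, some policy satisfies $bp_+>\rho p_-/b^2$, so $O^{\max}(\theta)>\rho/b^3$. ∎

### Step 2: Making Every Policy Terminate

For $0<\gamma<1$, the family $\mathcal F_\gamma$ has the three outcomes as new absorbing terminal states. In a state of priority $i$, every action moves to $o(i)$ with probability $\gamma^i$ and otherwise behaves as before. We also add a fresh initial state, again called $s^I$, which moves to the old one and has no incoming transitions. The four new states are added to $U$ and to every bag.

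Every policy of every member now terminates almost surely. Let $q^\sigma_z$ be the probability of termination in $z$, and put $W'_\theta(r)=\operatorname{opt}_\sigma\sum_zq^\sigma_zr_z$. This is an ordinary terminal-reward problem, so it has a positional optimal policy.

**Lemma 3.** *For every member, positional policy $\sigma$ and outcome $z$, we have $|q^\sigma_z-p^\sigma_z|\le2\gamma n/\pi$.*

*Proof.* Run the original chain. At each visit to a state of priority $i$, toss an independent coin with success probability $\gamma^i$. The first success determines the terminal state in $\mathcal F_\gamma$.

Let $A$ consist of the states that lie in a BSCC and have the least priority in it. If the first success occurs in $A$, the two outcomes agree almost surely. From any state, $A$ is visited within the next $n$ steps with probability at least $\pi$. The expected time to the next visit is thus at most $n/\pi$.

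A success before the first visit to $A$ therefore has probability at most $\gamma n/\pi$. Suppose that the visited state has priority $i$. The expected number of visits to $A$ until a success in $A$ is $\gamma^{-i}$. Each excursion between two visits has expected length at most $n/\pi$, and its coins succeed with probability at most $\gamma^{i+1}$. An earlier success outside $A$ thus contributes at most another $\gamma n/\pi$. ∎

**Lemma 4.** *It suffices to prove Proposition 1 for $\mathcal F_\gamma$, with $W'$ in place of $W$ and with the relation $\ge$.*

*Proof.* By Lemma 2 and Cramer's rule, $W_\theta(r)$ and $W_\theta(\langle r\rangle_b)$ have polynomial bit size, uniformly in $\theta$. Choose $\xi>0$ of polynomial bit size such that each of them is zero or exceeds $3\xi$ in absolute value. By Lemma 3, choose $\gamma$ of polynomial bit size such that $W'_\theta$ and $W_\theta$ differ by at most $\xi/4$ on both payoff vectors. Note that the slopes of $\langle\cdot\rangle_b$ lie in $[1/2,2]$.

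For $\ge$, use the payoff $r+\xi$ in $\mathcal F_\gamma$, where $\xi$ is added to every entry. If $W_\theta(r)\ge0$, then $W'_\theta(r+\xi)\ge0$. If $\theta$ is accepted, then
$$0\le W'_\theta(\langle r+\xi\rangle_b)\le W_\theta(\langle r\rangle_b)+3\xi .$$
By the choice of $\xi$, this gives $W_\theta(\langle r\rangle_b)\ge0$.

For $>$, use $r-\xi$. If $W_\theta(r)>0$, then $W_\theta(r)>3\xi$, and so $W'_\theta(r-\xi)\ge0$. If $\theta$ is accepted, then
$$0\le W'_\theta(\langle r-\xi\rangle_b)\le W_\theta(\langle r\rangle_b)-\xi/4 .\qquad∎$$

### Step 3a: Guessing Differences

For the rest of this section, we work in $\mathcal F_\gamma$ with a given payoff $r$. A small example shows what a guess must retain.

**Example 2.** Two states $x$ and $y$ move to each other with probability $1-\eta$, where $\eta$ is exponentially small. Otherwise, $x$ terminates with payoff 1 and $y$ with payoff 0. Both values are close to $1/2$. Yet every common value in $[0,1]$ satisfies both Bellman equations up to an error of $\eta$. Written with differences, the certificate conditions are
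$$\eta\,(v(y)-0)\ \le\ (1-\eta)\,(v(x)-v(y))\ \le\ \eta\,(1-v(x)).$$
They imply $v(y)\le1-v(x)$. Small relative errors in the three differences weaken this conclusion only by a factor close to one.

Two functions $v$ and $w$ are *$a$-close* on a set $J$ if
$$v(s)-v(s')\approx_a w(s)-w(s')\qquad\text{for all }s,s'\in J.$$
Closeness is symmetric, and the factors multiply when closeness relations are composed.

Let $V_\theta(s)$ be the optimal expected terminal payoff from $s$ in member $\theta$. By Cramer's rule, we can compute a polynomially bounded integer $\Lambda$, independent of $\theta$, such that every positive difference among the numbers $V_\theta(s)$ and $0$ lies in $[2^{-\Lambda},2^\Lambda]$. Let $h$ be the number of tree nodes, and put
$$\delta=\frac{\varepsilon}{8h|U|},\qquad \beta=1+\delta,\qquad \Gamma=\{\beta^j \mid j\in\mathbb Z,\ |j|\le\Lambda/\delta\}.$$
Since $\beta^{1/\delta}\ge2$, every number in $[2^{-\Lambda},2^\Lambda]$ is within a factor $\beta$ of an element of $\Gamma$. Moreover,
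$$\beta^{4h|U|}\le e^{\varepsilon/2}\le b.\tag{2}$$
A *grid function* on a finite set is a function with minimum zero whose consecutive distinct values differ by elements of $\Gamma$.

For $s\in U\setminus Z$ and a policy $\sigma$ started in $s$, let $H^\sigma(s,\cdot)$ be the distribution of the first state of $U$ visited after at least one step. It is supported on the scope of $s$. It depends on the member only through the colors in that scope. Let $v_0$ be the function on $Z\cup\{s^I\}$ with $v_0(z)=r_z$ and $v_0(s^I)=0$.

We can now define the tree system. A label at node $t$ consists of actions for the colors in $B_t$ and a grid function $w_t$ on the states in $B_t$. We impose three conditions.

- **(Local)** For every non-terminal $s\in U$ with home $B_t$,
$$\operatorname*{opt}_\sigma\ \sum_{s'}H^\sigma(s,s')\,\bigl\langle w_t(s')-w_t(s)\bigr\rangle_\beta\ \ge\ 0 .$$
- **(Root)** The grid function at the root is $\beta$-close to $v_0$ on $Z\cup\{s^I\}$.
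- **(Edge)** Adjacent labels agree on shared colors, and their grid functions are $\beta^2$-close on shared states.

Condition (Local) is one total reward query on the region of $s$, of the kind used in [1]. Transitions into $U$ terminate and collect the displayed rewards. Linear programming solves this query in polynomial time.

A grid function is specified by an ordering of the states and by gaps from $\Gamma\cup\{0\}$. A bag of size $k'=O(k)$ thus has at most
$$|\mathit{Act}|^{k'}\cdot k'!\cdot(|\Gamma|+1)^{k'}=(L/\varepsilon)^{O(k)}$$
labels. All numbers have bit size polynomial in $L/\varepsilon$. The system can therefore be built within the claimed time.

**Lemma 5.** *If $W'_\theta(r)\ge0$, then $\theta$ is accepted.*

*Proof.* Define $v$ on $U$ by $v(s^I)=0$ and $v(s)=V_\theta(s)$ otherwise. The dynamic programming principle gives
$$V_\theta(s)=\operatorname*{opt}_\sigma\sum_{s'}H^\sigma(s,s')V_\theta(s').$$
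Since $s^I$ has no incoming transitions and $V_\theta(s^I)\ge0$, we obtain
$$\operatorname*{opt}_\sigma\sum_{s'}H^\sigma(s,s')\bigl(v(s')-v(s)\bigr)\ge0\qquad\text{for all }s\in U\setminus Z.$$

On each bag, sort the distinct values of $v$ and round each consecutive gap to an element of $\Gamma$ within a factor $\beta$. This defines a grid function $w_t$. Every difference is, up to sign, a sum of consecutive gaps, so $w_t$ is $\beta$-close to $v$. Conditions (Root) and (Edge) follow. Condition (Local) follows from $v(s')-v(s)\le\langle w_t(s')-w_t(s)\rangle_\beta$. ∎

### Step 3b: Gluing the Guesses

For the converse, we need one function that is close to all the guesses.

**Lemma 6.** *Let $w\colon B\to\mathbb R$ with $B$ finite, and let $v\colon J\to\mathbb R$ be $a$-close to $w$ on a nonempty set $J\subseteq B$. Then $v$ extends to a function that is $a$-close to $w$ on $B$.*

*Proof.* By closeness, the map $w(s)\mapsto v(s)$ for $s\in J$ is well defined and has difference quotients in $[1/a,a]$. Interpolate it linearly, and continue with slope one beyond its extreme points. The resulting map $f\colon\mathbb R\to\mathbb R$ has all difference quotients in $[1/a,a]$. The required extension is $f\circ w$. ∎

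**Lemma 7.** *If $\theta$ is accepted, then $W'_\theta(\langle r\rangle_b)\ge0$.*

*Proof.* Fix compatible labels for $\theta$. We define $v\colon U\to\mathbb R$ from the root downwards. By (Root) and Lemma 6, extend $v_0$ to the root bag so that it is $\beta$-close to the root's grid function.

Consider a node $t$ of depth $j\ge1$, and suppose that $v$ is $\beta^{2j-1}$-close to the grid function of its parent. The bags containing a state are connected. Hence the states of $B_t$ on which $v$ is already defined are exactly those shared with the parent. By (Edge), $v$ is $\beta^{2j+1}$-close to $w_t$ on these states. Extend $v$ by Lemma 6. In the end, $v$ is $\beta^{2h-1}$-close to every $w_t$.

Let $s\in U\setminus Z$ have home $B_t$. For each state $s'$ in its scope, there is now a factor $\kappa(s,s')\in[\beta^{-2h},\beta^{2h}]$ with
$$\bigl\langle w_t(s')-w_t(s)\bigr\rangle_\beta=\kappa(s,s')\bigl(v(s')-v(s)\bigr).$$

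Next, we select a policy $\sigma$ of the member.

- If $\mathrm{opt}=\max$, choose for each $s$ a policy $\sigma_s$ that attains the optimum in (Local). Let $\sigma$ follow $\sigma_s$ from each visit to $s$ until the next visit to $U$.
- If $\mathrm{opt}=\min$, let $\sigma$ be an arbitrary positional policy, and put $\sigma_s=\sigma$.

In both cases, the visits to $U$ under $\sigma$ form an MC with rows $H(s,\cdot)=H^{\sigma_s}(s,\cdot)$ and absorption probabilities $q^\sigma_z$. By (Local),
$$\sum_{s'}H(s,s')\,\kappa(s,s')\bigl(v(s')-v(s)\bigr)\ge0 .$$

Let $\tilde H$ be the chain whose rows are proportional to $H(s,s')\kappa(s,s')$, and let $\tilde q_z$ be its absorption probabilities from $s^I$. It has the same transitions as $H$, so it terminates almost surely. The last inequality says that $v$ is a bounded submartingale along $\tilde H$. Lemma 1 and (2) give $\tilde q_z\approx_b q^\sigma_z$. Therefore
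$$0=v(s^I)\le\sum_z\tilde q_z\,r_z\le\sum_zq^\sigma_z\,\langle r_z\rangle_b .$$
This holds for some policy if $\mathrm{opt}=\max$, and for every positional policy if $\mathrm{opt}=\min$. ∎

Lemmas 4, 5 and 7 prove Proposition 1, and hence Theorem 1. None of the transformations changes the tree or the colors in a bag. The result is thus a tree system over the original decomposition.

## 4 Computing Near-Optimal Members

We turn from thresholds to optimization.

> **Problem 2 (Approximate Optimal Synthesis).** Given a family, $\mathrm{opt}$ and $\varepsilon$, return an admissible $\theta$ such that $O^{\mathrm{opt}}(\theta)\ge O^{\mathrm{opt}}(\theta')/(1+\varepsilon)$ for all admissible $\theta'$, or report that no member is admissible.

Minimization over members is the same problem, because complementing $\varphi$ inverts the odds and exchanges max and min.

**Theorem 2.** *For a fixed specification, Problem 2 can be solved in time $(L/\varepsilon)^{O(k)}$ in each of the following cases:*

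*(a) a decomposition of width $k$ is given;*

*(b) the family has treewidth at most $k$, where $k\ge1$.*

*In case (a), the optimization may be restricted to the members accepted by a given tree system over the same decomposition. This costs an additional factor polynomial in the size of that system.*

*Proof of (a).* Apply Theorem 1 with precision $\varepsilon'=\varepsilon/3$. Use the threshold $0$ and the thresholds $\pi(1+\varepsilon')^j$ for $j=0,1,\dots$, up to the first one above $2/\pi$. There are polynomially many. Intersect each system with the given one, if any. Return a member for the largest threshold whose system is nonempty.

If all systems are empty, there is no admissible member to choose. Otherwise, let $O^*$ be the optimum. By Lemma 2, there are three cases.

- If $O^*=0$, every admissible member is optimal.
- If $O^*\in[\pi,1/\pi]$, some threshold lies in $[O^*/(1+\varepsilon'),O^*]$. The returned odds are at least $O^*/(1+\varepsilon')^2\ge O^*/(1+\varepsilon)$.
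- If $O^*=\infty$, the last system is nonempty. The returned odds exceed $1/\pi$ and are therefore infinite.

*Proof of (b).* Compute a tree decomposition of the graph with bags of size at most $k+1$ in time $L^{O(k)}$ [21], and make its tree binary. A state may have many successors, so its scope need not fit into a bag. We therefore route its transitions along the tree. All states added below carry a fresh letter that the specification ignores.

First turn each choice of a free state into a state with one action. Every free state now has either one action or only deterministic actions. For each state $s$, assign every successor $s'$ to a node whose bag contains both $s$ and $s'$.

Add a relay state $(s,t)$ for each node $t$ that contains $s$ and has a successor of $s$ assigned at or below it. The relay has the color of $s$, if any. The state $s$ moves to its topmost relay. The possible targets of $(s,t)$ are the successors assigned to $t$ and the relays of $s$ at the children of $t$.

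If $s$ is free with deterministic actions, the relay chooses freely among these targets. Otherwise, under action $\alpha$, it selects each target in proportion to the $\mathbf P(s,\alpha)$-mass that the target represents. If the total mass is zero, the relay is unreachable under $\alpha$ and may move to any target. Each old step becomes a finite route with the same choices and probabilities. The members and their odds are thus unchanged.

Let $U$ contain all states. For each old state $s$ in the bag at $t$, add to that bag the color of $s$ and the relays of $s$ at $t$ and its children. Every scope now lies in a bag. The bags containing a color remain connected, because each state shared a bag with its color. The width is at most $5(k+1)$, so (a) applies. ∎

The scheme also decides the threshold problem for colored MDPs [1, Problem 3] exactly whenever the optimal probability differs from the threshold by some $\mu>0$. Run it for $\varepsilon=1,1/2,1/4,\dots$ and evaluate the returned member exactly. By (1), this encloses the optimum in an interval of length at most $\varepsilon$. The interval excludes the threshold after time $(L/\mu)^{O(k)}$.

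### Several Requirements

Intersecting the systems of Theorem 1 gives the following.

**Corollary 1.** *Fix $j$ specifications. Consider a family of treewidth at most $k$, additive costs on its color choices, and a lower bound on the minimal or maximal odds for each specification. In time $(L/\varepsilon)^{O(jk)}$, one can either establish that no member meets all bounds, or return a member that meets all bounds divided by $1+\varepsilon$. The returned member costs no more than any member that meets the original bounds.*

An assumption such as $\Pr(\lozenge E)\ge1/100$ is one such requirement, with the trivial evidence. If there are free states, each requirement quantifies over policies separately.

### Parametric Markov Chains

In a *simple parametric MC*, each state has either a fixed distribution or two successors with probabilities $x$ and $1-x$ for a parameter $x$. Parameters may be shared. In the graph, they play the role of colors.

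**Corollary 2.** *Fix a specification. Consider a simple parametric MC of treewidth at most $k$ in which each parameter ranges over a closed rational interval inside $(0,1)$ and the evidence has positive probability. A valuation with odds within a factor $1+\varepsilon$ of the optimum can be found in time $(L/\varepsilon)^{O(k)}$, for any number of parameters.*

*Proof.* Let $n$ be the number of product states, and put $a=1+\varepsilon/(24n)$, so that $a^{4n}\le1+\varepsilon/3$. Cover the range of $x/(1-x)$ by a geometric grid of ratio $a$. This takes polynomially many points. By (1), rounding to the grid changes both $x$ and $1-x$ by a factor of at most $a$.

The BSCCs of the product do not depend on the valuation. By Lemma 1, rounding changes each of $p_+$ and $p_-$ by a factor of at most $a^{2n}$, and hence the odds by at most $a^{4n}$. Treat each parameter as a color whose actions are its grid points, and give all other states private colors. Apply Theorem 2(b) with precision $\varepsilon/3$. ∎

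### Runtime Monitors

Consider an MDP in which each state emits one observation. The *risk* of a trace $o_0\dots o_T$ is the maximal probability of being in a set $G$ at time $T$, conditioned on that trace [6]. Only traces that have positive probability under some policy are considered. A monitor is a DFA that accepts the traces on which it raises an alarm.

**Corollary 3.** *Suppose that at most $k$ states share an observation. Among the traces $o_0\dots o_T$ that a given monitor rejects, one with risk within a factor $1+\varepsilon$ of the maximum can be found in time $(LT/\varepsilon)^{O(k)}$, if such a trace exists.*

The MDP and the monitor may have arbitrary treewidth.

*Proof.* Use interface states $(i,j)$ for $0\le i<T$ and $1\le j\le k$. The state $(i,j)$ stands for the $j$-th state with observation $o_i$. It has color $i$, whose actions are pairs $(o,o')$ of observations.

Under $(o,o')$, the state $(i,j)$ moves to a free state outside $U$ that simulates one step of the $j$-th state with observation $o$. A successor with observation $o'$ is represented in layer $i+1$. In the last step, it is instead represented by a sink with outcome $+$ or $-$, according to membership in $G$. All other cases lead to a sink with outcome $\circ$.

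Two consecutive layers and one color form a bag, so the width is at most $2k+1$. A further tree system has labels consisting of a pair $(o,o')$ and a DFA state. It checks that the pairs form a trace that starts with the initial observation and is rejected. Apply Theorem 2(a) with $\mathrm{opt}=\max$, and use (1). ∎

## 5 Lower Bounds

We address three questions.

- **(Q1)** Could abstraction refinement achieve the same guarantee with better splits?
- **(Q2)** Can the approximation be removed, or the exponent improved?
- **(Q3)** Can bounded treewidth be replaced by a weaker minor-closed restriction?

All constructions are acyclic colored MDPs with conditional reachability. The set $G$ consists of a *good* sink, and $E$ consists of the good sink and the *bad* sinks. Other sinks are *void*. States without a specified color have one action and a private color.

*Track families.* A *product term* is a function $M_j(x)=a_{j,0}\prod_{i=1}^na_{j,i}(x_i)$ on $\{0,1\}^n$ with positive rational factors. Given $m$ product terms, let $A\ge1$ bound all their factors.

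Create states $(j,i)$ of color $i$, with actions $0$ and $1$. Under action $x_i$, the state $(j,i)$ advances to $(j,i+1)$ with probability $a_{j,i}(x_i)/A$. Here $(j,n+1)$ denotes the bad sink. The initial state moves to $(j,1)$ with probability $a_{j,0}/(2mA)$ and to the good sink with probability $1/(2mA^{n+1})$. All remaining mass goes to the void sink. Member $x$ then satisfies
$$\Pr(\lozenge G\mid\lozenge E)=\frac1{1+\sum_jM_j(x)}.\tag{3}$$
The treewidth is at most $2m+4$. A bag holds two consecutive layers, one color, the three sinks and the initial state, and the private colors are pendant vertices.

For an integer affine form $\ell$ and an integer $K>1$, we call the product terms $K^{2\ell(x)-1}$ and $K^{-2\ell(x)-1}$ the *test pair* of $\ell$. Their sum is $2/K$ if $\ell(x)=0$, and at least $K$ otherwise.

### Q1: Abstraction Refinement

A *subfamily* restricts the available actions of each color. Its *abstraction* is the MDP that keeps these restrictions and drops color consistency. To give a negative answer, the method of [1] must cover all admissible members by subfamilies whose abstractions fall below the threshold. We adapt Jeroslow's parity example for branch and bound [22].

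**Theorem 3.** *For every odd $n$, there is an acyclic colored MDP with $2n+4$ states and treewidth at most 8 in which every member is admissible and has conditional probability below $0.01$. Every cover of this family by subfamilies whose abstractions have maximal conditional probability at most $0.99$ has at least $2^{(n+1)/2}$ elements.*

*Proof.* Use the test pair of $\ell(x)=\sum_i(2x_i-1)$ with $K=200$. Since $n$ is odd, $\ell$ never vanishes. By (3), every member has value at most $1/201$.

Suppose that a subfamily fixes fewer than $n/2$ of the $n$ binary colors. Its abstraction may set all remaining colors to $0$ on the first track and to $1$ on the second. Both terms are then at most $1/K$, so the value is at least $1/1.01>0.99$. Each subfamily in the cover therefore fixes at least $(n+1)/2$ colors. It contains at most $2^{(n-1)/2}$ of the $2^n$ members. ∎

At threshold $1/2$, refinement thus takes exponential time for every splitting rule. The procedure after Theorem 2 decides these instances in polynomial time.

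### Q2: Precision and Exponent

We reduce from 1-in-3-SAT, which is NP-complete [23]. For a clause $e$, let $\ell_e(x)$ be the number of its true literals minus one. This affine form has values in $\{-1,0,1,2\}$, and $x$ is a solution iff all these forms vanish. Part (a) below parallels the hardness of exact inference in narrow credal networks [10].

**Theorem 4.** *Consider the largest conditional reachability probability of a member of an acyclic colored MDP.*

*(a) Deciding whether it is at least $1/3$ is NP-hard at treewidth at most 8.*

*(b) Under the exponential time hypothesis, no algorithm distinguishes values above $0.99$ from values below $0.01$ at treewidth at most $k$ in time $f(k)\,L^{o(k)}$, for any function $f$.*

*Proof.* (a) Assign the first primes $q_e$ to the clauses, one each, and put $M(x)=\prod_eq_e^{\ell_e(x)}$. Use the two product terms $M$ and $1/M$. Their sum is at least 2, with equality iff $M(x)=1$. By unique factorization, this holds iff $x$ is a solution. Now apply (3).

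(b) The sparsification lemma [24] and the standard linear reduction from 3-SAT give the following consequence of the hypothesis. There is a constant $c>0$ such that 1-in-3-SAT with $N$ clauses cannot be solved in time $O(2^{cN})$.

Fix an integer $g$, and divide the clauses into $g$ groups of size at most $\lceil N/g\rceil$. For a group $e_0,e_1,\dots$, form $\sum_i3^i\ell_{e_i}$. Successive reduction modulo 3 shows that this sum vanishes iff all its forms vanish. Use the test pairs of these $g$ sums with $K=200g$. By (3), solutions have value at least $1/1.01$, and all other members have value at most $1/201$.

The treewidth is at most $4g+4$, and the bit size is at most $\mathrm{poly}(N)\cdot3^{N/g}$. For a sufficiently large constant $g$, the assumed algorithm would therefore run in time $O(2^{cN})$. ∎

### Q3: Other Graph Classes

**Theorem 5.** *For acyclic colored MDPs with a planar graph, it is NP-hard to distinguish optimal conditional reachability probability 1 from optimal probability below $0.01$. Consequently, unless P = NP, the families with graphs in a given minor-closed class admit a polynomial-time approximation scheme for conditional reachability iff the class has bounded treewidth.*

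*Proof.* Satisfiability with at most three literals per clause remains NP-hard when the incidence graph, together with a given path through all clauses, is planar [25]. Let the formula have $N$ clauses. Its variables become binary colors.

Replace each clause by a path of states $u_1,u_2,u_3$, one per literal and colored by its variable. Shorter clauses give shorter paths. A state *tests* its literal as follows. If the literal is true, it moves to a void sink. Otherwise it moves to the next state of the clause, or to a bad sink if it is the last one.

The state $u_1$ performs its test with probability $1/2$. Otherwise it moves to $u_1$ of the next clause, or to a void sink after the last clause. The initial state moves to the good sink with probability $2^{-N}/200$, and otherwise to the first clause.

A satisfying assignment has conditional probability 1. Any other assignment reaches a bad sink with probability at least $2^{-N-1}$, so its conditional probability is below $0.01$.

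It remains to preserve planarity. Around a clause vertex with three literal edges, there are at most two path edges. Two literal edges are therefore consecutive, and we take their literals as the second and third. Split these two edges off to a new vertex $u_2$, and subdivide the third literal's edge by $u_3$. For a clause with two literals, subdivide the second edge. Both operations preserve planarity. Give each state its own sinks, so that the initial state, the sinks and the private colors form pendant trees.

A minor-closed class of unbounded treewidth contains all planar graphs [26]. Together with Theorem 2(b), this proves the second claim. ∎

## 6 Conclusion

Optimal conditional probabilities in families of bounded treewidth can be approximated in polynomial time for every fixed ω-regular specification. Cycles, changing topology, rare evidence and adversarial nondeterminism are all handled by one certificate, which stores value differences with bounded relative precision. Under the stated complexity assumptions, the approximation is necessary, the exponent must be linear in the width, and no other minor-closed restriction suffices.

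The grid in our analysis is far too fine to enumerate in practice. A natural next step is to refine it on demand, splitting on value differences as well as on colors, with the queries of [1] as local tests. It also remains open how to find good interface sets in models whose treewidth is large only because of parts without shared colors.
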